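# Limited memory preconditioners along a sequence of saddle-point systems: real spectra and interlacing when the stiffness matrix changes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A limited memory preconditioner (LMP) gives a real spectrum on the symmetric indefinite matrix from which it is built. In structural mechanics it is then reused on saddle-point matrices with the same constraint block and a different stiffness block. We determine when its spectral properties survive this reuse. Throughout, the constraint block is $m\times n$ of rank $m<n$, the $(2,2)$ block is zero, and preconditioners are symmetric and nonsingular. First, we classify all preconditioners that give a real spectrum for every positive semidefinite stiffness block. Each acts as a constraint preconditioner on a subspace of the Lagrange multipliers, and the remaining part is definite or satisfies one linear matrix inequality. Secondly, an LMP with $k_-<m$ negative eigenvalues is in this class exactly when it satisfies $k_-$ independent secant equations in pure multiplier directions. Third, any subspace of multipliers defines an LMP whose eigenvalues, apart from a cluster at 1, interlace those of every nonsingular matrix of the sequence. It needs no matrix sign function and can be used with MINRES. Up to equality of spectra, no other preconditioner is nonexpanding for every positive definite stiffness block.

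KEY WORDS: limited memory; saddle-point systems; constraint preconditioners; real spectrum; interlacing

## 1. INTRODUCTION

Newton's method for a constrained mechanical problem produces a sequence of matrices

$$K(G)=\begin{pmatrix}G&B^T\\ B&0\end{pmatrix},\tag{1}$$

in which the stiffness matrix $G$ changes and the constraint matrix $B$ does not. For such sequences, Gratton, Mercier, Tardieu and Vasseur [1] extended the limited memory preconditioners of [2] to indefinite matrices. They build an indefinite preconditioner $H$ from the first matrix $K_1$ and prove that $K_1H$ has real eigenvalues. They also prove interlacing, provided that the defining vectors are first projected by means of the sign function of $K_1$. In their nonlinear application, $H$ is then frozen while $G$ varies, and neither result covers the later systems. We ask which preconditioners keep these two properties when $G$ changes.

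Sufficient conditions for a real spectrum are well known. The spectrum is real when $H$ is definite, and also for constraint preconditioners [3]; both cases are discussed in [4]. For other symmetric indefinite preconditioners, the available results compare the preconditioner with the particular stiffness matrix [5, 6] or bound the imaginary parts of the eigenvalues [7, 8]. One nonsymmetric block triangular preconditioner is known to give a real spectrum for every positive definite $G$ [9, Theorem 2.4]; nonsymmetric preconditioners are outside our scope. We know of no necessary and sufficient condition, and of no interlacing theorem for an indefinite LMP applied to a matrix other than its own.

Our tools come from Krein's stability theory: the type of an eigenvalue, its monotone motion, and the collision of opposite types [10, 11]. For a single pencil, the link between definite type and definitizing polynomials is in [12]. When arbitrary symmetric perturbations are allowed, a collision of opposite types can always be made to produce nonreal eigenvalues. Here only one block may move, and some collisions are harmless. We identify these and remove them by a partial version of the antitriangular form of [13]. Treating a few multiplier directions exactly is a familiar idea in substructuring [14] and in deflation [15]. Our results show that, for the LMPs considered here, it is forced.

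Section 2 fixes the setting. Section 3 treats general symmetric preconditioners, first for $G$ in a Loewner interval (Theorem 1) and then for all $G\succeq0$ (Theorem 2, the main result). Section 4 determines the LMPs that keep a real spectrum (Theorem 3) and the preconditioners that never expand it (Theorems 4 and 5). It then discusses the choice of vectors and the cost. Conclusions are drawn in Section 5.

## 2. LIMITED MEMORY PRECONDITIONERS FOR SADDLE-POINT MATRICES

### 2.1. Notation

Matrices are real. We write $\Lambda$, $\mathcal R$ and $\mathcal N$ for spectrum, range and null space, and $\preceq$ for the Loewner order. The inertia $\mathrm{In}(A)$ lists the numbers of negative, zero and positive eigenvalues.

The matrix $B\in\mathbb R^{m\times n}$ is fixed and has rank $m$, with $1\le m<n$ and $N=n+m$. The matrix $G$ is always symmetric. Vectors are split as $(u;p)$, and $\mathcal P=\{(0;p)\}$ is the space of multipliers. A *preconditioner* is a symmetric nonsingular matrix $H$ of order $N$. We put $M=H^{-1}$ and split it into blocks $M_{ij}$ as in (1). The eigenvalues of $HK(G)$ and of $K(G)H$ are those of the pencil $K(G)-\lambda M$.

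A fixed block diagonal first-level preconditioner, applied in split form as in [1], preserves the form (1). We regard it as absorbed in $G$ and $B$.

### 2.2. The limited memory preconditioner

**Definition 1** ([1]). Let $K_1=K(G_1)$ be nonsingular, with $G_1\succeq0$. Let $S\in\mathbb R^{N\times k}$ be such that $E=S^TK_1S$ is nonsingular. The LMP defined by $S$ is

$$H=(I-SE^{-1}S^TK_1)(I-K_1SE^{-1}S^T)+SE^{-1}S^T.$$

Let $\mathcal S=\mathcal R(S)$ and $\mathcal T=(K_1\mathcal S)^\perp$, so that $\mathbb R^N=\mathcal S\oplus\mathcal T$. Let $\Pi_S$ be the orthogonal projector onto $\mathcal S$. Checking on $\mathcal S$ and on $\mathcal T$ gives the usual inverse formula

$$M=I-\Pi_S+K_1SE^{-1}S^TK_1.\tag{2}$$

The quadratic forms of $M$ and $K_1$ are both block diagonal with respect to $\mathcal S\oplus\mathcal T$. They agree on $\mathcal S$, and $M$ is positive definite on $\mathcal T$. Let $k_-$ be the number of negative eigenvalues of $E$. We obtain the following facts, which are essentially in [1].

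- $H$ has $k_-$ negative eigenvalues, and $HK_1$ is diagonalizable with real spectrum.
- $M$ is positive definite on the eigenspace of each eigenvalue of $HK_1$ other than 1.
- The eigenspace $\mathcal E=\mathcal N(HK_1-I)$ contains $\mathcal S$. If $d=\dim\mathcal E$, then $M$ has inertia $(k_-,0,d-k_-)$ on $\mathcal E$.

## 3. PRECONDITIONERS WITH A REAL SPECTRUM ALONG THE SEQUENCE

In this section $H$ is any preconditioner.

### 3.1. Locked multipliers and the reduced pencil

The action of $K(G)$ on $\mathcal P$ does not depend on $G$. An invariant subspace of $HK(G)$ inside $\mathcal P$ is therefore invariant for the whole sequence.

**Definition 2.** Let $V\in\mathbb R^{m\times r}$ have orthonormal columns, where $r=0$ is allowed. We say that $H$ *locks* $V$ if, for some $\Gamma\in\mathbb R^{r\times r}$,

$$H\begin{pmatrix}B^TV\\0\end{pmatrix}=\begin{pmatrix}0\\V\end{pmatrix}\Gamma .$$

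The matrix $\Gamma$ is nonsingular because $B^TV$ has full column rank. Sums of locked subspaces are locked, so there is a maximal one. Constraint preconditioners lock $V=I_m$ with $\Gamma=I$.

Write $B^TV=YR$ with $Y^TY=I$. Let $[V,V_\perp]$ and $[Y,Z]$ be orthogonal matrices, and put

$$V_0=\begin{pmatrix}0\\V\end{pmatrix},\quad Y_0=\begin{pmatrix}Y\\0\end{pmatrix},\quad Q=\begin{pmatrix}Z&0\\0&V_\perp\end{pmatrix},\quad \mathcal V=\mathcal R(V_0).$$

The *reduced pencil* $\hat K(G)-\lambda\hat M$ is given by

$$\hat M=Q^TMQ,\qquad \hat K(G)=Q^TK(G)Q=\begin{pmatrix}\hat G&\hat B^T\\ \hat B&0\end{pmatrix},$$

with $\hat G=Z^TGZ$ and $\hat B=V_\perp^TBZ$. Its block sizes are $\hat n=n-r$ and $\hat m=m-r$. The matrix $\hat B$ has full row rank: $\hat B^Tq=0$ means $B^TV_\perp q\in\mathcal R(B^TV)$, so $q=0$.

We use an elementary fact several times. If $C$ is nonsingular of order $r$, elimination with $C$ shows that a symmetric matrix

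$$A=\begin{pmatrix}0&0&C^T\\0&\hat A&*\\C&*&*\end{pmatrix}\quad\text{has}\quad \mathrm{In}(A)=\mathrm{In}(\hat A)+(r,0,r),\quad A^{-1}=\begin{pmatrix}*&*&*\\ *&\hat A^{-1}&0\\ *&0&0\end{pmatrix},\tag{3}$$

the last formula being valid when $\hat A$ is nonsingular.

**Lemma 1.** Suppose that $H$ locks $V$.

(a) Counted with multiplicity, $\Lambda(HK(G))$ consists of two copies of $\Lambda(\Gamma)$ and the eigenvalues of the reduced pencil.

(b) $\mathrm{In}(M)=\mathrm{In}(\hat M)+(r,0,r)$ and $\hat M^{-1}=Q^THQ$. Likewise $\mathrm{In}(K(G))=\mathrm{In}(\hat K(G))+(r,0,r)$, and $\hat K(G)^{-1}=Q^TK(G)^{-1}Q$ if $K(G)$ is nonsingular.

(c) If $V$ is maximal, the reduced pencil has no real or complex eigenvector of the form $(0;q)$.

*Proof.* We have $K(G)V_0=Y_0R$ and $MV_0=Y_0R\Gamma^{-1}$. In the orthonormal basis $[V_0,Q,Y_0]$, the matrix $K(G)-\lambda M$ therefore has the form (3), with $C=R(I-\lambda\Gamma^{-1})$ and $\hat A=\hat K(G)-\lambda\hat M$. Taking determinants gives (a). Applying (3) to $M$ and to $K(G)$ gives (b).

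For (c), let $(0;q)$ be an eigenvector for $\lambda$, and put $x=(0;V_\perp q)$. Then $(K(G)-\lambda M)x$ is annihilated by $V_0^T$ and $Q^T$, so it is a combination of the columns of $MV_0$. Hence $HK(G)x-\lambda x$ is a combination of the columns of $V_0$. Adding the real and imaginary parts of $x$ to $\mathcal V$ gives a larger invariant subspace of $\mathcal P$, a contradiction. □

For the rest of Section 3, $V$ is maximal.

### 3.2. Motion of the reduced eigenvalues

A real eigenvalue $\mu$ of the reduced pencil has *type* $+1$ or $-1$ if $\hat M$ is positive or negative definite on its eigenspace. Such an eigenvalue is semisimple, because a Jordan chain $(\hat K-\mu\hat M)y=\hat Mx$ forces $x^T\hat Mx=0$.

It is also stable. The invariant subspace belonging to the eigenvalues near $\mu$ depends analytically on $G$, and $\hat M$ stays definite on it. After a small change of $G$, these eigenvalues are thus real and of the same type.

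The next lemma is the converse. It holds although only the $(1,1)$ block may be perturbed.

**Lemma 2.** Suppose that $\hat K(G)-\lambda\hat M$ has a real eigenvalue $\mu$ with a real eigenvector $x$ such that $x^T\hat Mx=0$. Then every neighbourhood of $G$ contains a matrix for which the reduced pencil has a nonreal eigenvalue.

*Proof.* Any symmetric perturbation $\Delta$ of $\hat G$ is produced by adding $Z\Delta Z^T$ to $G$, so we perturb $\hat G$. Write $x=(u;p)$. By Lemma 1(c) we may assume $\|u\|_2=1$.

We first make the eigenspace one-dimensional. Put $L=\hat K(G)-\mu\hat M$ and $J=\mathrm{diag}(I-uu^T,0)\succeq0$, so that $Lx=Jx=0$. If $y\in\mathcal N(L)$ and $y^TJy=0$, then the first block of $y$ is $cu$ for some $c$, and $y=cx$ by Lemma 1(c). Hence the compression $J_0$ of $J$ to $\mathcal N(L)\cap x^\perp$ is positive definite. Restrict $L+\delta J$ to $x^\perp$. For small $\delta>0$ its block on $\mathcal R(L)$ is nonsingular, and the Schur complement of that block is $\delta J_0+O(\delta^2)$. So $\mathcal N(L+\delta J)$ is spanned by $x$. After replacing $\hat G$ by $\hat G+\delta(I-uu^T)$, we may assume $\mathrm{adj}(L)=cxx^T$ with $c\neq0$.

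Now add $tuu^T$ to $\hat G$. With $w=(u;0)$, the determinant of the pencil becomes $\chi(\lambda)+t\psi(\lambda)$, where

$$\chi(\lambda)=\det(\hat K-\lambda\hat M),\qquad \psi(\lambda)=w^T\mathrm{adj}(\hat K-\lambda\hat M)\,w.$$

Here $\psi(\mu)=c\ne0$, $\chi(\mu)=0$ and $\chi'(\mu)=-c\,x^T\hat Mx=0$. Also $\chi\not\equiv0$, since $\hat M$ is nonsingular. Thus $-\chi/\psi=a(\lambda-\mu)^\nu+\cdots$ with real $a\neq0$ and $\nu\geq2$. For small $t$ with $t/a<0$, the equation $-\chi/\psi=t$ has the nonreal root

$$\lambda=\mu+|t/a|^{1/\nu}\big(e^{i\pi/\nu}+o(1)\big).\qquad\square$$

A *Loewner interval* is a nonempty set $\mathcal G=\{G:\ G_-\prec G\prec G_+\}$, where either bound may be omitted. It is open and convex. Any two of its members have a common upper bound in $\mathcal G$, namely $G_+-\delta I$ for small $\delta$, or a large multiple of $I$ if $G_+$ is omitted. Similarly, they have a common lower bound in $\mathcal G$.

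**Lemma 3.** Suppose that the reduced eigenvalues $\mu_1(G)\le\dots\le\mu_{N-2r}(G)$ are real for all $G$ in a Loewner interval $\mathcal G$. Then each $\mu_j(G)$ has a type $\epsilon_j$, which does not depend on $G$. For $G\preceq G'$ in $\mathcal G$ we have $\epsilon_j\mu_j(G)\le\epsilon_j\mu_j(G')$, with strict inequality if $G\prec G'$.

*Proof.* By Lemma 2, the form $\hat M$ does not vanish at any real eigenvector, so it is definite on each eigenspace. Types are locally constant by stability, and hence constant on $\mathcal G$.

Consider the segment $G+t\Delta$ with $\Delta=G'-G$. Locally, each group of eigenvalues belongs to a definite pencil with analytic coefficients. Rellich's theorem [16, Chapter II] gives analytic eigenvalues $\mu(t)$ and eigenvectors $x(t)=(u;p)$, and differentiation yields

$$\mu'(t)\,x^T\hat Mx=u^TZ^T\Delta Zu.$$

The right-hand side is nonnegative. It is positive if $\Delta\succ0$, because $u\neq0$ by Lemma 1(c). All branches in a group move in the same direction, so the ordered eigenvalues do too. □

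**Lemma 4.** Let $t_i\to\infty$, and let $\lambda_i$ be a real eigenvalue of $\hat K(t_iI)-\lambda\hat M$. If $\lambda_i$ converges to a finite limit $\lambda_*$, then $\lambda_*=0$.

*Proof.* Take real unit eigenvectors $(u_i;p_i)$ and pass to a convergent subsequence. The eigenvalue equations are

$$t_iu_i=\lambda_i\hat M_{11}u_i-(\hat B^T-\lambda_i\hat M_{12})p_i,\qquad(\hat B-\lambda_i\hat M_{21})u_i=\lambda_i\hat M_{22}p_i.$$

The first gives $u_i\to0$, then $p_i\to p\ne0$, and then $t_iu_i\to-w$ with $w=(\hat B^T-\lambda_*\hat M_{12})p$.

Suppose that $\lambda_*\ne0$. The second equation gives $\hat M_{22}p=0$. Multiplying that equation by $t_ip^T$ therefore makes its right-hand side vanish, and in the limit $\|w\|_2^2=0$. So $(0;p)$ is an eigenvector for $\lambda_*$, which contradicts Lemma 1(c). □

### 3.3. Stiffness matrices in a Loewner interval

If the spectrum is real on a whole interval, then one polynomial supplies an inner product that symmetrizes each reduced problem.

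**Theorem 1.** Let $\mathcal G$ be a Loewner interval. The following statements are equivalent.

(a) $\Lambda(HK(G))$ is real for every $G\in\mathcal G$.

(b) $\Lambda(\Gamma)$ is real, and there is a real polynomial $\varphi$, independent of $G$, such that $\hat M\varphi(\hat M^{-1}\hat K(G))\succ0$ for every $G\in\mathcal G$.

*Proof.* Put $T=\hat M^{-1}\hat K(G)$. Under (b), the matrix $W=\hat M\varphi(T)$ is symmetric positive definite and $WT$ is symmetric. So $\Lambda(T)$ is real, and (a) follows from Lemma 1(a).

Assume (a). Then $\Lambda(\Gamma)$ is real and Lemma 3 applies. Let $j$ be an index with $\epsilon_j\ne\epsilon_{j+1}$, so that $\mu_j<\mu_{j+1}$ throughout $\mathcal G$. Given $G,G'\in\mathcal G$, let $G''\in\mathcal G$ be a common upper bound if $\epsilon_j=1$ and a common lower bound if $\epsilon_j=-1$. In both cases

$$\mu_j(G)\le\mu_j(G'')<\mu_{j+1}(G'')\le\mu_{j+1}(G').$$

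Choose $\alpha_j$ with $\sup\mu_j\le\alpha_j\le\inf\mu_{j+1}$. Since $\mathcal G$ is open and the monotonicity is strict, neither extremum is attained. Define

$$\varphi(\lambda)=\epsilon_{N-2r}\prod_{j:\ \epsilon_j\neq\epsilon_{j+1}}(\lambda-\alpha_j).\tag{4}$$

Then $\epsilon_j\varphi(\mu_j(G))>0$ for all $j$ and all $G\in\mathcal G$. For each $G$ there is a basis $X$ of eigenvectors with $X^T\hat MX=\mathrm{diag}(\epsilon_j)$. In this basis, $X^T\hat M\varphi(T)X=\mathrm{diag}(\epsilon_j\varphi(\mu_j))\succ0$. □

### 3.4. All positive semidefinite stiffness matrices

On the semidefinite cone the polynomial has degree at most one. This gives the classification.

**Theorem 2.** The spectrum of $HK(G)$ is real for every $G\succeq0$ if and only if $\Lambda(\Gamma)$ is real and at least one of the following holds:

(i) $\hat M$ is positive or negative definite;

(ii) $\hat K(0)-\alpha\hat M\succeq0$ for some $\alpha\in\mathbb R$.

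In that case $\mathcal R(V)=\mathcal N(M_{22})$.

*Proof.* By continuity it is enough to consider $G\succ0$, which is a Loewner interval.

We begin with sufficiency. In case (i), Theorem 1 applies with $\varphi=\pm1$. In case (ii), write

$$\hat K(G)-\alpha\hat M=(\hat K(0)-\alpha\hat M)+\mathrm{diag}(\hat G,0)\succeq0.$$

A null vector of this matrix would have the form $(0;q)$, which Lemma 1(c) excludes. So Theorem 1 applies with $\varphi(\lambda)=\lambda-\alpha$.

For necessity, we claim that no index $j$ has $\epsilon_j=1$ and $\epsilon_{j+1}=-1$. Suppose that one does. As $t$ grows, $\mu_j(tI)$ increases strictly and $\mu_{j+1}(tI)$ decreases strictly, while $\mu_j(tI)<\mu_{j+1}(tI)$. Both therefore converge as $t\to\infty$, and both limits are 0 by Lemma 4. Hence the interval $(\mu_j(I),\mu_{j+1}(I))$ contains 0.

By monotonicity, this interval contains no eigenvalue of $\hat K(tI)-\lambda\hat M$ for $0<t\le1$. By continuity it contains none for $t=0$. But $\hat K(0)$ is singular, because $\hat n>\hat m$. This contradiction proves the claim.

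The types thus read $-1,\dots,-1,1,\dots,1$. If only one type occurs, (i) holds. Otherwise (4) is $\lambda-\alpha$, so $\hat K(G)-\alpha\hat M\succ0$ for all $G\succ0$. Letting $G\to0$ gives (ii).

Finally, $M_{22}V=0$ and $V_\perp^TM_{22}V_\perp=\hat M_{22}$, so it remains to show that $\hat M_{22}$ is nonsingular. This is clear in case (i). In case (ii), $\hat M_{22}q=0$ makes the semidefinite form $\hat K(0)-\alpha\hat M$ vanish at $(0;q)$. That vector is then in its null space, and $q=0$ by Lemma 1(c). □

Definite preconditioners have $r=0$ and constraint preconditioners have $r=m$. Case (ii) is needed. For example, $M=K(0)-\delta I$ with small $\delta>0$ is indefinite, has $r=0$, and satisfies (ii) with $\alpha=1$.

A first consequence is a converse to the reality result of [3]. It covers the inexact constraint preconditioners of [7, 8] when the system has a zero $(2,2)$ block.

**Corollary 1.** Suppose that $M_{11}\succ0$, $M_{21}=B$ and $BM_{11}^{-1}B^T-M_{22}\succ0$. Then $\Lambda(HK(G))$ is real for every $G\succeq0$ if and only if $M_{22}=0$.

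*Proof.* If $M_{22}=0$, then $r=m$, $\Gamma=I$ and $\hat M=Z^TM_{11}Z\succ0$, so Theorem 2 applies.

Conversely, assume that the spectrum is always real and that $r<m$. The matrix $M$ has $m$ negative eigenvalues, so $\hat M$ has $m-r>0$. Since $\hat M_{11}\succ0$, the matrix $\hat M$ is indefinite and (ii) holds. We have $\alpha\neq0$ because $\hat m>0$, and the $(1,1)$ block then forces $\alpha<0$. Taking a Schur complement in (ii) gives

$$\hat M_{22}\succeq(1+1/|\alpha|)^2\hat B\hat M_{11}^{-1}\hat B^T\succ\hat B\hat M_{11}^{-1}\hat B^T.$$

Thus $\hat M\succ0$, a contradiction. Hence $r=m$ and $M_{22}=0$. □

## 4. APPLICATION TO LIMITED MEMORY PRECONDITIONERS

### 4.1. Reality of the spectrum

We return to Definition 1. Recall that $k_-$ is the number of negative eigenvalues of $H$, and $d\geq k$ is the multiplicity of the eigenvalue 1 of $HK_1$.

**Theorem 3.** Let $H$ be an LMP, and let

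$$r=\dim\{p\in\mathbb R^m:\ H(B^Tp;0)=(0;p)\}.$$

Then $r\le\min\{k_-,d-k_-\}$, and the following hold.

(a) $\Lambda(HK(G))$ is real for all $G$ in some neighbourhood of $G_1$ if and only if $r=\min\{k_-,d-k_-\}$.

(b) Assume $k_-<m$. Then $\Lambda(HK(G))$ is real for all $G\succeq0$ if and only if $r=k_-$. In that case $\hat M\succ0$, and the spectrum is real for every symmetric $G$.

*Proof.* The maximal locked subspace $\mathcal V$ is invariant under the diagonalizable matrix $HK_1$, so it is spanned by eigenvectors. The form $M$ vanishes on $\mathcal V$. By Section 2.2, these eigenvectors must belong to the eigenvalue 1. Hence $\mathcal V=\mathcal E\cap\mathcal P$, its dimension is the number $r$ in the statement, and $\Gamma=I$.

The $M$-orthogonal complement of $\mathcal V$ is $\mathcal V'=\mathcal V\oplus\mathcal R(Q)$, and the reduced pencil is the pencil induced on $\mathcal V'/\mathcal V$. All eigenspaces of $HK_1$ other than $\mathcal E$ lie in $\mathcal V'$. So at $G_1$, every reduced eigenvalue other than 1 has type $+1$. The reduced eigenspace for 1 is $(\mathcal E\cap\mathcal V')/\mathcal V$, on which $\hat M$ has inertia

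$$(k_--r,\ 0,\ d-k_--r).\tag{5}$$

This proves the bound on $r$. If one of the two outer numbers in (5) is zero, every reduced eigenvalue has a type, and the spectrum stays real near $G_1$. Otherwise the form vanishes at some eigenvector, and Lemma 2 applies. This proves (a).

If $r=k_-$, then $\hat M\succ0$ by Lemma 1(b), and the spectrum is real for all $G$. Conversely, suppose that it is real for all $G\succeq0$ and that $r<k_-$. Theorem 2 gives a pair $(\alpha,\beta)\ne(0,0)$, with $\beta\in\{0,1\}$, such that $\beta\hat K(0)-\alpha\hat M\succeq0$. Since $G_1\succeq0$, also $\beta\hat K(G_1)-\alpha\hat M\succeq0$.

By (5) there is a vector $x$ with $\hat K(G_1)x=\hat Mx$ and $x^T\hat Mx<0$. Evaluating the last inequality at $x$ gives $\alpha\ge\beta$, and so $\alpha>0$. Its $(2,2)$ block then gives $\hat M_{22}\preceq0$. The nonsingular matrix $\hat M$ thus has at least $m-r$ negative eigenvalues. It has exactly $k_--r$, which contradicts $k_-<m$. □

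When $d=k$, we have $r=k-\mathrm{rank}(S_u)$, where $S_u$ consists of the first $n$ rows of $S$. This gives the following statement, which applies equally to the spectral, Ritz and projected Ritz variants of [1].

**Corollary 2.** Suppose that $d=k$ and that $S_u$ has full column rank. If $S^TK_1S$ is indefinite, then $HK(G)$ has nonreal eigenvalues for some $G$ arbitrarily close to $G_1$. If $0<k_-<m$, it has nonreal eigenvalues for some $G\succ0$.

Exact eigenvectors do not help, as a small example shows. Take

$$G_\varepsilon=\begin{pmatrix}3&\varepsilon\\ \varepsilon&2\end{pmatrix},\qquad B=\begin{pmatrix}2&0\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&1\\-2&0\end{pmatrix},$$

and build $H$ at $\varepsilon=0$. The columns of $S$ are then eigenvectors for $-1$ and $2$. With $z=\lambda-1$,

$$\det(K(G_\varepsilon)-\lambda M)=2z^2(z-3)-\tfrac35\varepsilon^2(1+z).$$

The double eigenvalue 1 splits into $1\pm i\varepsilon/\sqrt{10}+O(\varepsilon^2)$.

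Nonreal eigenvalues near 1 need not slow down GMRES. They do show that $HK(G)$ is self-adjoint in no inner product, which rules out MINRES.

### 4.2. Nonexpansion of the spectrum

Theorem 3 suggests putting pure multiplier directions into $S$. Let $V\in\mathbb R^{m\times r}$ be any matrix with orthonormal columns. Define $V_0$, $Y_0$ and $Q$ as in Section 3.1, and put $\hat K_1=\hat K(G_1)$.

**Lemma 5.** Let $\hat S$ be a matrix, possibly with no columns, such that $\hat E=\hat S^T\hat K_1\hat S\succ0$. Then $S=[V_0,\,Q\hat S,\,Y_0]$ defines an LMP with $k_-=r$. It locks $V$ with $\Gamma=I$, and

$$\hat M=I-\Pi_{\hat S}+\hat K_1\hat S\hat E^{-1}\hat S^T\hat K_1\succ0.\tag{6}$$

*Proof.* The matrix $E=S^TK_1S$ has the form (3), with $C=R$ and $\hat A=\hat E$. It is therefore nonsingular with $r$ negative eigenvalues. The identity $HK_1V_0=V_0$ says that $V$ is locked with $\Gamma=I$.

Next, $Q^TK_1S=[0,\ \hat K_1\hat S,\ *]$, and the trailing $2\times2$ block of $E^{-1}$ is $\mathrm{diag}(\hat E^{-1},0)$. Substituting in (2) gives the formula for $\hat M$. It is positive definite by Lemma 1(b). □

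**Definition 3.** The *constraint LMP* $H_V$ is the LMP defined by $S=[V_0,Y_0]$. For $r=0$ it is the identity.

For a nonsingular $K(G)$, let $\lambda_1^+\le\lambda_2^+\le\cdots$ be its positive eigenvalues and $\lambda_1^-\le\lambda_2^-\le\cdots$ the moduli of its negative eigenvalues.

**Theorem 4.** For every symmetric $G$, the spectrum of $H_VK(G)$ consists of $2r$ copies of 1 and the eigenvalues of $\hat K(G)$. Suppose that $K(G)$ is nonsingular. Then $\hat K(G)$ has $r$ fewer eigenvalues of each sign than $K(G)$, and their moduli $\mu_j^\pm$, in nondecreasing order, satisfy

$$\lambda_j^\pm\le\mu_j^\pm\le\lambda_{j+r}^\pm .$$

*Proof.* By (6), $\hat M=I$. The first two assertions then follow from Lemma 1.

Let $K(G)$ have $N_+$ positive eigenvalues. Cauchy's interlacing theorem for $\hat K=Q^TKQ$, with eigenvalues counted from the largest, gives $\mu^+_{N_+-r+1-i}\le\lambda^+_{N_++1-i}$. This is the upper bound. The same theorem for $\hat K^{-1}=Q^TK^{-1}Q$ gives $1/\mu_j^+\le1/\lambda_j^+$, which is the lower bound. The negative eigenvalues are treated in the same way. □

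These are the inequalities of [1, Theorem 5], with $r$ vectors of each sign. Here no sign function is needed, and one frozen preconditioner satisfies them for every matrix of the sequence.

We now show that no other spectra have this property. Let $I_+(G)$ and $I_-(G)$ be the convex hulls of the positive and of the negative eigenvalues of $K(G)$.

**Theorem 5.** Let $H$ be any preconditioner, and let $V$ be its maximal locked matrix. Then

$$\Lambda(HK(G))\subset\{1\}\cup I_-(G)\cup I_+(G)\quad\text{for every }G\succ0\tag{7}$$

if and only if $HK(G)$ and $H_VK(G)$ have the same characteristic polynomial for every symmetric $G$.

*Proof.* Sufficiency follows from Theorem 4. Assume (7).

*Step 1: $\Lambda(\Gamma)\subset\{1\}$ and $(\hat M^{-1})_{11}=I$.* The eigenvalues of $K(tI)$ are $t$ and $\frac12(t\pm\sqrt{t^2+4\sigma^2})$, where $\sigma$ runs through the singular values of $B$. So there are constants $c_1,c_2>0$ such that, for large $t$,

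$$I_+(tI)\subset[t,\,t+c_2/t],\qquad I_-(tI)\subset[-c_2/t,\,-c_1/t].\tag{8}$$

The eigenvalues of $\Gamma$ are nonzero and independent of $t$, so they equal 1. By Lemma 4, the number 1 is not a reduced eigenvalue for large $t$.

Suppose that $\ell$ reduced eigenvalues lie in $I_+(tI)$. By (8), the product of all reduced eigenvalues has modulus of exact order $t^{2\ell-\hat n-\hat m}$. This modulus also equals

$$|\det\hat K(tI)|/|\det\hat M|=t^{\hat n-\hat m}\det(\hat B\hat B^T)/|\det\hat M|.$$

Hence $\ell=\hat n$ for large $t$. Now $t^{-1}\hat M^{-1}\hat K(tI)$ tends to a block triangular matrix with diagonal blocks $(\hat M^{-1})_{11}$ and $0$. The symmetric matrix $(\hat M^{-1})_{11}$ therefore has all its eigenvalues equal to 1, and it is the identity. It follows that $\hat M_{22}$ is nonsingular and that

$$\hat M_{11}-\hat M_{12}\hat M_{22}^{-1}\hat M_{21}=I.$$

*Step 2: $\hat M_{22}=I$.* Let $G_0$ be $B^TB$ plus the orthogonal projector onto $\mathcal N(B)$. Then $G_0\succ0$ and $BG_0^{-1}B^T=I$. The block inverse formula gives $t^{-1}K(tG_0)^{-1}\to-\mathrm{diag}(0,I_m)$, and $K(tG_0)$ has exactly $m$ negative eigenvalues.

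By (7), the eigenvalues of $t^{-1}\hat K(tG_0)^{-1}\hat M$ can thus accumulate only at $0$ and $-1$. By Lemma 1(b), this matrix tends to $-\mathrm{diag}(0,I)\hat M$. So $\Lambda(\hat M_{22})\subset\{0,1\}$. Being symmetric and nonsingular, $\hat M_{22}$ is the identity.

*Step 3.* Put $X=\hat M_{21}$ and $D=\hat B^TX+X^T\hat B$, so that $\hat M_{11}=I+X^TX$. For $\lambda\ne0$, eliminating the $(2,2)$ block gives

$$\det(\hat K(G)-\lambda\hat M)=(-\lambda)^{\hat m}\det\big(\hat G-D-\lambda I+\lambda^{-1}\hat B^T\hat B\big).$$

The reduced eigenvalues are therefore those of the symmetric matrix

$$\begin{pmatrix}\hat G-D&\hat B^T\\ \hat B&0\end{pmatrix}.$$

For $G=tI$, its $\hat n$ largest eigenvalues are $t-\delta+O(1/t)$ with $\delta\in\Lambda(D)$. Comparison with (8) gives $D=0$. Lemma 1(a) and Theorem 4 complete the proof. □

### 4.3. Choice of the vectors

Theorem 4 holds for any $V$, for instance an orthonormal basis of the multiplier blocks of some Ritz vectors. We now show that a suitable choice removes as many small eigenvalues as the spectral LMP does. In this subsection $\lambda_j^\pm$ refers to $K_1$, which has inertia $(m,0,n)$.

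**Theorem 6.** Let $r<m$ and $\rho=\lambda^-_{r+1}$. Let $V$ consist of orthonormal eigenvectors for the $r$ smallest eigenvalues of $F=B(G_1+\rho I)^{-1}B^T$.

(a) If $\theta\ge1$ and $0\preceq G\preceq\theta G_1$, every negative eigenvalue of $H_VK(G)$ is at most $-\rho/\theta$.

(b) Let $\ell<n-r$, and let $\hat S$ consist of orthonormal eigenvectors for the $\ell$ smallest positive eigenvalues of $\hat K_1$. The LMP $H$ of Lemma 5 gives a real spectrum for every symmetric $G$, and

$$\Lambda(HK_1)\subset\{1\}\cup[-\lambda_m^-,-\lambda^-_{r+1}]\cup[\lambda^+_{\ell+1},\lambda^+_n].$$

*Proof.* The matrix $K_1+\rho I$ has at least $m-r$ nonpositive eigenvalues, and it is congruent to $\mathrm{diag}(G_1+\rho I,\ \rho I-F)$. Hence $V_\perp^TFV_\perp\succeq\rho I$.

Put $W=G_1+\rho I$. Since $Z$ spans $\mathcal N(V^TB)$, the null space identity reads

$$Z(Z^TWZ)^{-1}Z^T=W^{-1}-W^{-1}B^TV(V^TFV)^{-1}V^TBW^{-1}.$$

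As $V_\perp^TFV=0$, this gives $\hat B(Z^TWZ)^{-1}\hat B^T=V_\perp^TFV_\perp\succeq\rho I$.

Under the assumptions of (a), we have $\hat G+(\rho/\theta)I\preceq\theta Z^TWZ$, and so

$$\hat B\big(\hat G+(\rho/\theta)I\big)^{-1}\hat B^T\succeq(\rho/\theta)I.$$

By the same congruence, $\hat K(G)$ has $\hat m$ eigenvalues that are at most $-\rho/\theta$. It has no other negative eigenvalue, because $\hat G\succeq0$. This proves (a).

In (b), reality follows from Lemmas 1 and 5. By (6), the spectrum of $\hat M^{-1}\hat K_1$ is that of $\hat K_1$ with the $\ell$ selected eigenvalues replaced by 1. The inclusion follows from Theorem 4 and from (a) with $\theta=1$. □

The inclusion in (b) is the one given by the spectral LMP that deflates the $r$ negative and $\ell$ positive eigenvalues nearest to zero. Like that preconditioner, this choice requires exact spectral information.

### 4.4. Short recurrences, cost and memory

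Let $H$ be as in Lemma 5. Any nonsingular system $K(G)x=b$ of the sequence can be solved as follows, which is a projected Krylov method in the sense of [17].

1. Put $x_0=Y_0R^{-T}V_0^Tb$.
2. Apply MINRES to $\hat K(G)\hat x=Q^T(b-K(G)x_0)$, with the positive definite preconditioner $\hat M^{-1}=Q^THQ$.
3. Put $x_1=x_0+Q\hat x$ and $x=x_1+V_0R^{-1}Y_0^T(b-K(G)x_1)$.

Since $K(G)V_0=Y_0R$, steps 1 and 3 annihilate the components of the residual along $V_0$ and $Y_0$. The final residual is thus $Q$ times the residual of step 2.

The matrix $Q$ need not be formed, because the iteration can be run with the projector $QQ^T=\mathrm{diag}(I-YY^T,\ I-VV^T)$. For $H_V$ nothing else is needed, since $\hat M=I$. The projector takes $rN$ stored numbers and about $4rN$ operations per application. To leading order, this is the cost reported in [1] for a Ritz-LMP with $r$ vectors.

## 5. CONCLUSIONS

For saddle-point matrices with a fixed full-rank constraint block, $m<n$ and a zero $(2,2)$ block, we have determined all symmetric preconditioners that give a real spectrum for every positive semidefinite stiffness matrix. Once the locked multipliers are removed, the pencil has one fixed definite combination for all positive definite stiffness matrices.

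An LMP with fewer than $m$ negative eigenvalues has this property exactly when it locks one multiplier direction for each of them. The constraint LMP does so by construction and has interlacing eigenvalues along the whole sequence. Up to equality of spectra, it is the only symmetric preconditioner that is nonexpanding for every positive definite stiffness matrix.

All statements are in exact arithmetic, and we have not run numerical experiments. The performance of the constraint LMP with multipliers taken from Ritz vectors remains to be measured. The classification of nonsymmetric preconditioners is also left open.

## REFERENCES

1. Gratton S, Mercier S, Tardieu N, Vasseur X. Limited memory preconditioners for symmetric indefinite problems with application to structural mechanics. *Numerical Linear Algebra with Applications* 2016. DOI: 10.1002/nla.2058.
2. Gratton S, Sartenaer A, Tshimanga J. On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. *SIAM Journal on Optimization* 2011; **21**:912–935.
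3. Keller C, Gould NIM, Wathen AJ. Constraint preconditioning for indefinite linear systems. *SIAM Journal on Matrix Analysis and Applications* 2000; **21**:1300–1317.
4. Wathen A. A note on indefinite matrix splitting and preconditioning. arXiv:2412.01554, 2024.
5. Benzi M, Simoncini V. On the eigenvalues of a class of saddle point matrices. *Numerische Mathematik* 2006; **103**:173–196.
6. Schöberl J, Zulehner W. Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM Journal on Matrix Analysis and Applications* 2007; **29**:752–773.
7. Sesana D, Simoncini V. Spectral analysis of inexact constraint preconditioning for symmetric saddle point matrices. *Linear Algebra and its Applications* 2013; **438**:2683–2700.
8. Bellavia S, De Simone V, di Serafino D, Morini B. Updating constraint preconditioners for KKT systems in quadratic programming via low-rank corrections. *SIAM Journal on Optimization* 2015; **25**:1787–1808.
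9. Greif C, Liesen J, Ramme J. On Bramble–Pasciak-type preconditioners and their properties. arXiv:2611.34379, 2026.
10. Yakubovich VA, Starzhinskii VM. *Linear Differential Equations with Periodic Coefficients*. Wiley: New York, 1975.
11. Gohberg I, Lancaster P, Rodman L. *Indefinite Linear Algebra and Applications*. Birkhäuser: Basel, 2005.
12. Lancaster P, Ye Q. Definitizable Hermitian matrix pencils. *Aequationes Mathematicae* 1993; **46**:44–55.
13. Pestana J, Wathen AJ. The antitriangular factorization of saddle point matrices. *SIAM Journal on Matrix Analysis and Applications* 2014; **35**:339–353.
14. Klawonn A, Rheinbach O. Deflation, projector preconditioning, and balancing in iterative substructuring methods: connections and new results. *SIAM Journal on Scientific Computing* 2012; **34**:A459–A484.
15. Dumitrasc A, Kruse C, Rüde U. Deflation for the off-diagonal block in symmetric saddle point systems. *SIAM Journal on Matrix Analysis and Applications* 2024; **45**:203–231.
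16. Kato T. *Perturbation Theory for Linear Operators* (Second edition). Springer: Berlin, 1976.
17. Gould NIM, Orban D, Rees T. Projected Krylov methods for saddle-point systems. *SIAM Journal on Matrix Analysis and Applications* 2014; **35**:1329–1343.
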